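# On Irreducibility of the Markov Chain over Largest Deflagged Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article we give a short proof of a theorem of Sonntag and Peña on chain graphs under the Andersson-Madigan-Perlman interpretation. Each Markov equivalence class of such graphs is represented by its largest deflagged graph. The theorem states that any two largest deflagged graphs over the same finite set of nodes are connected by operations that add or remove one edge or two directed edges, with every intermediate graph a largest deflagged graph. It is what justifies sampling these models by MCMC. The original proof constructs the target graph with three algorithms and follows their intermediate states. We show instead that one removal is possible in every largest deflagged graph that has an edge. The main idea is to remove edges from triangles first, since the triangle-free case can be handled by looking at the leaves. The proof relies on two earlier results only: the triplex criterion for Markov equivalence and the legal merging criterion of Roverato and Studený.

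*Keywords:* Chain graphs, Andersson-Madigan-Perlman interpretation, largest deflagged graphs, MCMC sampling, irreducibility.

## 1. Introduction

Chain graphs (CGs) are graphical models with both directed and undirected edges. Under the Andersson-Madigan-Perlman (AMP) interpretation [1], several CGs may represent the same independence model. Roverato and Studený [7] showed that each Markov equivalence class has a distinguished member, its largest deflagged graph (LDG). Sampling AMP CG models is therefore the same as sampling LDGs.

Markov chain Monte Carlo (MCMC) sampling of graphical models was used by Peña [6] for directed acyclic graphs (DAGs) and for CGs of the Lauritzen-Wermuth-Frydenberg interpretation. For the essential graphs of DAGs, He, Jia and Yu [5] gave another irreducible chain, and Bernstein and Tetali [3] shortened their proof. Sonntag and Peña [9] defined a chain on LDGs and used it to estimate the number of AMP CG models. Their main theorem [9, Theorem 3] is that this chain is irreducible. The proof, which is the only one we know of, builds an LDG one component at a time. Its hard case is a component containing flags. That case is treated by a 22-line algorithm in three phases, which uses a maximally oriented equivalent graph, a decomposition into subcomponents and a changing order on the nodes.

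In this article we prove the same theorem, for the same operators and all LDGs, without this construction. We describe the equivalent orientations of a component by numerical rankings of its nodes. A component with flags is then treated by two lemmas. If it has a triangle, some edge of a triangle can be removed. If it has none, one or two of the directed edges entering it can be removed.

These two lemmas are, to our knowledge, new, while the frame around them is not. Working in a component without children comes from [9], and our treatment of components without flags is close to Algorithm 3 there. Keeping one or two protecting edges until last also appears in [3, Proposition 17]. Our rankings are a numerical form of familiar orientation rules [2, 7], and our closed sets restate the feasible splits of [8] through the standard notion of one node dominating another. No result of [3, 8, 9] is used in the proofs.

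Section 2 recalls what is needed of the Markov chain, Section 3 defines the operators and states the theorems, and Section 4 concludes. The Appendix contains the notation, the proofs and an example.

## 2. The Markov Chain Monte Carlo Approach

The states of the chain are the LDGs over a fixed, finite, non-empty set $V$ of $n$ nodes. A transition proposes a small change to the current graph and accepts it if the result is an LDG.

A finite Markov chain converges to the uniform distribution from any initial state if it is aperiodic, irreducible and reversible with respect to that distribution [4]. Aperiodicity and reversibility follow at once from the form of the operators. Irreducibility is harder, because removing an arbitrary edge from an LDG need not give an LDG.

## 3. MCMC Operators for the AMP CG Interpretation

The operators are those of [9, Definition 1].

**Definition 1. Markov Chain Operators**
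One of six operators is drawn uniformly, and the nodes $x,y,z,w$ that it needs are drawn uniformly with replacement.

- **Add or remove a directed edge** $x\to y$.
- **Add or remove an undirected edge** $x-y$.
- **Add or remove two directed edges** $x\to y$ and $z\to w$, where $y=w$ is allowed.

An edge can be added only between non-adjacent nodes, and removed only if it is present. If the operator is applicable and yields an LDG, the chain moves to that LDG. Otherwise it stays where it is.

**Theorem 1.** *The chain of Definition 1 is aperiodic.*

**Theorem 2.** *The chain of Definition 1 is reversible with respect to the uniform distribution on the LDGs over $V$.*

**Theorem 3.** *For any two LDGs $G$ and $H$ over $V$, some sequence of the operators in Definition 1 transforms $G$ into $H$ with every intermediate graph an LDG. At most $n(n-1)$ operations are needed.*

Theorem 3 is the main theorem, and we include the other two for completeness. We derive it from the following statement, which is implicit in the construction of [9] and which we prove directly.

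**Theorem 4.** *Every LDG with at least one edge has one edge, or two directed edges, whose removal leaves an LDG.*

## 4. Conclusion

We have reduced the irreducibility of the chain on LDGs to finding a single removal, and we have found it by separating components with triangles from components without them. Together, Theorems 1 to 3 show that the chain converges to the uniform distribution on AMP CG models. They do not bound the rate of convergence, and we have not revisited the numerical estimates of [9].

## Appendix A

We first fix the notation and state the two cited results. The proofs and an example follow.

### Notation

Graphs have no loops and at most one edge between two nodes. For brevity we call $u\to v$ an *arrow* and $u-v$ a *line*. We write $pa(v)$ for the set of nodes with an arrow into $v$.

A *CG* is a graph with no semi-directed cycle, that is, no cycle that contains an arrow and can be traversed without going against an arrow. Its *components* are the connected components formed by its lines. They can be put in a *topological order*, in which every arrow goes from an earlier component to a later one.

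Let $x$ and $z$ be distinct non-adjacent nodes. Then $(\{x,z\},y)$ is a *triplex* if the graph contains $x\to y\leftarrow z$, $x\to y-z$ or $x-y\leftarrow z$. The last two configurations are *flags*.

If $u-v$ is a line of a CG and $p\in pa(v)\setminus pa(u)$, then $p$ and $u$ are non-adjacent, since otherwise there would be a semi-directed cycle. So a line belongs to a flag iff its ends have different parent sets. We call such a line a *flag line*.

Markov equivalent CGs with the same flags are *strongly equivalent*. An *LDG* is a CG that has the fewest flags in its Markov equivalence class and the most lines in its strong equivalence class.

A set $P$ of nodes is *mergeable* if there is a component $U$ such that $P\cap U$ is non-empty and complete, and $pa(y)=P\setminus U$ for all $y\in P\cap U$. The empty set is not mergeable. We use the following results.

**Fact A** (Andersson, Madigan and Perlman [1]). *Two CGs are AMP Markov equivalent iff they have the same adjacencies and the same triplexes.*

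**Fact B** (Roverato and Studený [7]). *A CG has the most lines in its strong equivalence class iff it admits no legal merging, that is, iff there is no component whose nodes all have the same parent set and that set is mergeable.*

We view a component as a *labelled graph*: an undirected graph $F$ in which each node $v$ carries the set $pa(v)$. Neighbours, paths, leaves and triangles in $F$ refer to lines only, and removing the arrow $p\to v$ means deleting $p$ from $pa(v)$. A *ranking* of $F$ is an integer-valued function $r$ on its nodes such that:

- **(R1)** If $u-v$ and $pa(v)\not\subseteq pa(u)$, then $r(u)\le r(v)$.
- **(R2)** If $u-v-w$ with $u,w$ distinct and non-adjacent, and $r(u)\le r(v)\ge r(w)$, then $r(u)=r(v)=r(w)$.

A line is *level* if its ends have the same rank. We call $F$ *firm* if every flag line is level in every ranking. Constant functions are rankings, and the restriction of a ranking to an induced subgraph is a ranking.

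Let $N[v]$ consist of $v$ and its neighbours in $F$. We say that $k$ *dominates* $l$ if $N[l]\subseteq N[k]$ and $pa(k)\subseteq pa(l)$. This relation is transitive. A line $l-k$ *leaves* a set $L$ if $l\in L$ and $k\notin L$. The set $L$ is *closed* if $k$ dominates $l$ for every such line.

### Proofs for Theorems in Section 3

*Proof of Theorem 1.* The proposal to remove $x\to x$ has positive probability and never changes the state. □

*Proof of Theorem 2.* Pair each proposal with the opposite operator on the same nodes. The two have the same probability, and one moves $G$ to $H\ne G$ iff the other moves $H$ to $G$. Hence the transition matrix is symmetric. □

*Proof of Theorem 3.* By Theorem 4, both $G$ and $H$ can be reduced through LDGs to the graph with no edges, each in at most $n(n-1)/2$ removals. Perform the removals for $G$, and then undo those for $H$ in reverse order with the corresponding additions. □

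It remains to prove Theorem 4. The first lemma expresses the definition of an LDG in terms of single components.

**Lemma 5.** *A CG $G$ is an LDG iff every component satisfies the following conditions:*

*(a) It is firm.*

*(b) If its nodes all have the same parent set, then that set is not mergeable.*

*Proof.* By Fact B it suffices to show that $G$ has the fewest flags in its class iff every component is firm.

Suppose that every component is firm, and let $H$ be equivalent to $G$. Let $r(v)$ be the position of the component of $v$ in a topological order of $H$. A path $x,y,z$ with non-adjacent ends is a triplex of $H$ iff $r(x)\le r(y)\ge r(z)$ and the three values are not all equal. By Fact A, the flags of $G$ are triplexes of $H$, while its induced paths $u-v-w$ are not. So $r$ satisfies (R1) and (R2) on each component of $G$. For each flag $p\to v-u$ of $G$, firmness now shows that $v-u$ is a line of $H$, and the triplex then forces $p\to v$ in $H$. Thus $H$ has every flag of $G$.

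Conversely, suppose that a ranking $r$ of a component $C$ has a flag line that is not level. Form $H$ by directing every non-level line of $C$ towards its end of higher rank. Refining a topological order of $G$ by $r$ shows that $H$ is a CG. To compare triplexes, we need only consider paths $x,y,z$ with non-adjacent ends in which $y-z$ is a line of $C$.

- If $x-y$ is in $G$, the path is a triplex in neither graph, by (R2).
- If $x\leftarrow y$ is in $G$, it is a triplex in neither graph.
- If $x\to y$ is in $G$, then $r(z)\le r(y)$ by (R1), so it is a triplex in both.

Hence $H$ is equivalent to $G$. A flag of $H$ is a triplex of $G$ containing a line of $G$, and so it is a flag of $G$. At least one flag has been lost, so $H$ has fewer flags than $G$. □

**Lemma 6.** *Let $F$ be a firm labelled graph, and let $L$ be a connected closed set that some line leaves. Then $F\setminus L$ is firm and contains every flag line of $F$.*

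*Proof.* Extend any ranking of $F\setminus L$ by giving all of $L$ one new, highest rank. Condition (R1) holds because $pa(k)\subseteq pa(l)$ for each line $l-k$ leaving $L$. For (R2), take $u-v-w$ as in its hypothesis. If $v\notin L$, then $u,w\notin L$ and (R2) is inherited. If $v\in L$, then $u,w\in L$, since a neighbour of $v$ outside $L$ is adjacent to all other neighbours of $v$. So the extension is a ranking of $F$.

It follows that $F\setminus L$ is firm. Starting from a constant ranking, it also follows that no flag line leaves $L$.

Let $k\notin L$ have a neighbour in $L$. Since $k$ dominates each of its neighbours in $L$ and $L$ is connected, $k$ is adjacent to all of $L$. So every node of $L$ has the parent set $pa(k)$, and no flag line lies inside $L$ either. □

The next two lemmas find the edges to remove.

**Lemma 7.** *If a firm labelled graph $F$ has a triangle, then removing a suitable line of some triangle leaves it firm.*

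*Proof.* We use induction on the number of nodes.

*Case 1: Some line leaves a closed set.* Each connected part of a closed set is closed, so there is a set $L$ as in Lemma 6. If a triangle meets $L$, remove one of its lines that has an end in $L$. Otherwise remove the line given by the induction hypothesis for $F\setminus L$. In both cases the nodes outside $L$ induce a firm graph that contains all flag lines. Since rankings restrict to this subgraph, the whole graph is firm.

*Case 2: No line leaves a closed set.* Take any triangle. Either two of its nodes dominate each other, or domination partially orders its nodes and has a minimal element. We can therefore name the nodes $u,v,c$ so that one of the following holds:

(i) $u$ and $v$ dominate each other.

(ii) $c$ dominates neither $u$ nor $v$.

Let $F'$ be $F$ without the line $u-v$. We claim that every set $L$ that is closed in $F'$ is closed in $F$. Let $l-k$ be a line of $F$ leaving $L$. If $l\notin\{u,v\}$, then $k$ dominates $l$ in $F'$, and hence in $F$, because $N[l]$ is the same in both graphs. By symmetry we may thus assume that $l=u$. If $k\neq v$, then $k$ dominates $u$ in $F'$, and to get domination in $F$ we only need $k$ to be adjacent to $v$.

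Under (i), either $k=v$, which dominates $u$, or $k$ is adjacent to $v$ because $N[u]=N[v]$ in $F$.

Under (ii), $c$ does not dominate $u$ in $F'$ either, since $c$ is adjacent to $v$. So $c\in L$. In $F'$ the node $v$ does not dominate $c$, since $u$ is adjacent to $c$ but not to $v$. So $v\in L$, and $k\ne v$. Now $k$ dominates $u$ in $F'$ and is therefore adjacent to $c$. As $c\in L$, it also dominates $c$ in $F'$, and is therefore adjacent to $v$. This proves the claim.

Consequently, no line leaves a closed set of $F'$. Take a ranking of $F'$ and a connected part $Q$ of $F'$, and let $L$ be the set of nodes of highest rank in $Q$. For a line $l-k$ leaving $L$, (R1) would give $pa(k)\subseteq pa(l)$ and (R2) would give $N[l]\subseteq N[k]$ in $F'$. So $L$ is closed, and hence $L=Q$. Thus every line is level, and $F'$ is firm. □

**Lemma 8.** *Let $F$ be a connected, triangle-free, firm labelled graph with a flag line. Then one or two arrows can be removed so that the result is firm, and either has a flag line or has no arrows.*

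*Proof.* Since there are no triangles, (R2) applies to any three consecutive nodes of a path. This gives:

> **(M)** If a ranking does not decrease on the first line of a path, then it does not decrease anywhere along the path.

Fix a flag line $b-c$ and a parent $p\in pa(b)\setminus pa(c)$. We distinguish two cases according to whether the following property holds.

> **(T)** Every leaf that has a parent lacks some parent of its neighbour.

*Case 1: (T) fails.* Then some leaf $l$ with neighbour $k$ has $pa(l)\neq\emptyset$ and $pa(k)\subseteq pa(l)$. The set $\{l\}$ is closed. By Lemma 6, $F\setminus\{l\}$ is firm and contains all flag lines, so $pa(k)=pa(l)$.

Remove any arrow into $l$, and let $r$ be a ranking of the result. The old flag lines, including $b-c$, are level by restriction to $F\setminus\{l\}$. The only new flag line is $k-l$, and (R1) gives $r(l)\le r(k)$. Some path starts with the line between $b$ and $c$ and ends with $k,l$, so (M) gives $r(k)\le r(l)$. The result is therefore firm, and it still has the flag line $b-c$.

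*Case 2: (T) holds.* We first show that (T) alone implies firmness for a connected triangle-free labelled graph. If no node has a parent, there are no flag lines. Otherwise take a ranking $r$, and let $x$ have the highest rank among the nodes with a parent.

Every neighbour of $x$ has rank at most $r(x)$. This follows from the choice of $x$ if the neighbour has a parent, and from (R1) if it has none. These ranks all equal $r(x)$, by (T) and (R1) if $x$ is a leaf, and by (R2) otherwise. By (M), $r(x)$ is the lowest rank in the graph. Hence every node with a parent has the lowest rank, and (R1) makes every flag line level.

We now choose a removal that preserves (T). If $b$ is not a leaf, let $W=\{p\to b\}$. If $b$ is a leaf, use (T) to choose $q\in pa(c)\setminus pa(b)$, and let $W=\{p\to b,\ q\to c\}$. If $W$ contains all the arrows, remove $W$ and we are done. Otherwise remove one arrow outside $W$, choosing an arrow into a leaf if possible. The flag line $b-c$ survives.

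To check (T), let $l$ be a leaf that still has a parent. If $l\in\{b,c\}$, then $W$ supplies a parent of its neighbour that $l$ lacks. If not, the arrows into $l$ are outside $W$, so the removed arrow pointed into a leaf. The neighbour of $l$ is not a leaf, because $F$ is connected and contains the three nodes $b,c,l$. So that neighbour has kept all its parents, and $l$ still lacks one of them. □

*Proof of Theorem 4.* Fix a topological order of the LDG, and let $C$ be the last component containing an end of some edge. No arrow starts in $C$, so every parent set is disjoint from $C$.

We remove only lines in $C$ or arrows into $C$. This leaves a CG. It changes neither the other components, viewed as labelled graphs, nor the mergeability of any set disjoint from $C$. So we need to check conditions (a) and (b) of Lemma 5 only for the resulting components inside $C$.

*Case 1: $C$ has a flag line.* Apply Lemma 7 if $C$ has a triangle, and Lemma 8 otherwise. Then $C$ remains connected and firm. It either has a flag line or has no parents, so (b) holds as well.

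*Case 2: $C$ has a line but no flag line.* All nodes of $C$ have the same parent set, which is not mergeable. Remove any line of $C$. Each resulting component has no flag line and has that same parent set, so (a) and (b) hold.

*Case 3: $C=\{x\}$.* Condition (a) is trivial, and $P=pa(x)$ is non-empty and not mergeable. If $|P|\le2$, remove all arrows into $x$.

Otherwise let $U$ be the last component that meets $P$. No other component can witness mergeability, since the nodes of $P$ outside the witness must be parents of nodes in it. An edge from $P\setminus U$ to $U$ can only be an arrow into $U$. Hence $P$ is mergeable iff every $y\in P\cap U$ is adjacent to all other nodes of $P$ and has $pa(y)\subseteq P$.

So there are $y\in P\cap U$ and $z\neq y$ such that either $z\in P$ is not adjacent to $y$, or $z\in pa(y)\setminus P$. Remove $w\to x$ for any $w\in P\setminus\{y,z\}$. The last component meeting $P\setminus\{w\}$ is still $U$, and the same $y$ and $z$ show that $P\setminus\{w\}$ is not mergeable. □

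### An Example Illustrating Theorem 4

Let $G$ consist of the cycle $a-c-b-d-a$, the chord $a-b$, and the arrows $p\to a$ and $p\to b$. Applying (R1) and (R2) to $c-a-d$ and to $c-b-d$ shows that every ranking of $\{a,b,c,d\}$ is constant. So $G$ is an LDG.

The choice of edge matters. If we remove $p\to a$, then giving $a$ rank 0 and $b,c,d$ rank 1 is a ranking in which the flag line $a-b$ is not level. If we remove $a-c$, then giving $a$ rank 1 and $b,c,d$ rank 0 is a ranking in which the flag line $a-d$ is not level. Neither graph is an LDG.

The nodes $a$ and $b$ dominate each other, so Lemma 7 removes $a-b$. The component is now triangle-free and has no leaves, and Lemma 8 removes the two arrows one after the other. Finally, the four remaining lines can be removed in any order.

## References

[1] S. A. Andersson, D. Madigan, and M. D. Perlman. Alternative Markov Properties for Chain Graphs. *Scandinavian Journal of Statistics*, 28:33–85, 2001.

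[2] S. A. Andersson and M. D. Perlman. Characterizing Markov Equivalence Classes for AMP Chain Graph Models. *The Annals of Statistics*, 34:939–972, 2006.

[3] M. Bernstein and P. Tetali. On Sampling Graphical Markov Models. arXiv:1705.09717, 2017.

[4] O. Häggström. *Finite Markov Chains and Algorithmic Applications*. Cambridge University Press, 2002.

[5] Y. He, J. Jia, and B. Yu. Reversible MCMC on Markov Equivalence Classes of Sparse Directed Acyclic Graphs. *The Annals of Statistics*, 41:1742–1779, 2013.

[6] J. M. Peña. Approximate Counting of Graphical Models Via MCMC. In *Proceedings of the 11th International Conference on Artificial Intelligence and Statistics*, PMLR 2:355–362, 2007.

[7] A. Roverato and M. Studený. A Graphical Representation of Equivalence Classes of AMP Chain Graphs. *Journal of Machine Learning Research*, 7:1045–1078, 2006.

[8] D. Sonntag and J. M. Peña. Chain Graph Interpretations and Their Relations Revisited. *International Journal of Approximate Reasoning*, 58:39–56, 2015.

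[9] D. Sonntag and J. M. Peña. On Expressiveness of the Chain Graph Interpretations. *International Journal of Approximate Reasoning*, 68:91–107, 2016.
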